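# Nash Learning from Human Feedback with Policy Gradients: Optimal Sample Complexity and a Sharp Stability Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Learning from Human Feedback (NLHF) aligns a policy by solving a KL-regularized preference game. For parameterized policies, Tiapkin et al. (2025) proved that self-play policy gradient (Online IPO) converges under a stability condition $\beta m\ge G^2$, and that a proximal point variant needs no such condition. Both methods use $\tilde O(\varepsilon^{-4})$ comparisons for Fisher non-degenerate compatible policies and $\tilde O(\varepsilon^{-2})$ for tabular ones. We show that, under the same assumptions, both need only $O(\varepsilon^{-1}\log(1/\delta))$ comparisons, one per update. We relax the stability condition to $\beta m>G^2/4$ and prove that the constant $1/4$ cannot be lowered. We also show that Online IPO can fail for log-linear policies on four actions. Finally, if the Fisher conditions hold near the equilibrium, one Newton step reduces the cost for small $\varepsilon$ to $O((d+\log(1/\delta))/(\beta\varepsilon))$, where $d$ is the number of parameters. A lower bound matches this up to a universal constant.

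## 1 Introduction

Language models are commonly aligned by fitting a reward to pairwise comparisons and then maximizing it. A scalar reward cannot represent cyclic preferences. NLHF (Dudík et al., 2015; Munos et al., 2024) instead treats the preference probability as the payoff of a symmetric game and seeks its equilibrium, the von Neumann winner (VNW).

**The parameterized setting.** In practice the game carries a KL penalty of strength $\beta$, and the policy is trained by stochastic gradients in its parameters. Tiapkin et al. (2025) analyzed two methods of this kind: self-play policy gradient (SPG) and its proximal point version (PP–SPG). Their analysis needs growing batches, which they attribute to the moving best response. For SPG it also needs $\beta m\ge G^2$, where $m$ is a Polyak–Łojasiewicz (PL) constant and $G$ is the Lipschitz constant of the parameterization. They ask whether this condition is necessary.

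**Our approach.** We treat the suboptimality as one fixed objective and bound it by a quadratic in the parameters. When $\beta m>G^2/4$, the self-play step is a descent step for this objective. Gradient noise then enters as in ordinary stochastic gradient descent, so batches are unnecessary.

**Contributions.** Throughout, $\delta$ is the failure probability and $\ell=\log(3/\delta)$.

- We prove an $O(\ell/T)$ last-iterate rate for SPG with batch size one whenever $\beta m>G^2/4$ (Theorem 1).
- We show that no smaller constant works, and that SPG can fail for a log-linear class (Theorem 2). This answers the question above.
- We prove that PP–SPG needs $O(\ell/\varepsilon)$ comparisons for every $\beta\le1$ (Theorem 3).
- Under one more local assumption, we determine the sample complexity for small $\varepsilon$ up to a universal constant (Theorems 4 and 5).

| | Tiapkin et al. (2025) | This paper |
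|---|---|---|
| Condition for SPG | $\beta m\ge G^2$ | $\beta m>G^2/4$, best constant |
| Batch size at step $t$ | $\Theta(t)$ | $1$ |
| Comparisons, tabular | $\tilde O(\varepsilon^{-2})$ | $O(\ell/\varepsilon)$ |
| Comparisons, Fisher-compatible | $\tilde O(\varepsilon^{-4})$ | $O(\ell/\varepsilon)$ |
| With a Newton step, small $\varepsilon$ | not studied | $\Theta\big((d+\ell)/(\beta\varepsilon)\big)$ |

## 2 Related work

**Nash Learning from Human Feedback.** Munos et al. (2024) and Sokota et al. (2023) analyze updates made directly in policy space. Calandriello et al. (2024) relate Online IPO to self-play. The closest work is Tiapkin et al. (2025), from which we take both algorithms, the gradient estimator, the assumptions and the outline of the proximal analysis. We know of no later improvement of their rates under their assumptions.

**Fast statistical rates.** Rates of order $1/\varepsilon$ are known for methods that fit a model of the payoff and solve the fitted game (Wu et al., 2025; Lee et al., 2026; Wang et al., 2026; Zhang et al., 2026). In particular, Nan et al. (2026) obtain logarithmic regret proportional to $1/\beta$ and to an eluder coefficient. They assume a known class containing the true preferences, together with a minimax oracle. Those assumptions are incomparable with ours, since we fit no preference model and call no game solver.

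**Gradient methods in non-convex games.** Sakos et al. (2023) prove an $O(1/t)$ rate in expectation for a preconditioned method in hidden strongly monotone games. They need a surjective Jacobian, which here would require as many parameters as a tabular policy. Yang et al. (2020) treat two-sided PL games with unequal step sizes. Gradient descent–ascent can cycle in hidden bilinear games (Vlatakis-Gkaragkounis et al., 2019) and under PL conditions (Mourrat, 2026; Ha, 2026). Theorem 2 produces such a failure inside a regularized preference game and locates the constant at which it begins.

**Techniques.** The smoothness of regularized gap functions goes back to Fukushima (1992). Our high-probability induction follows the approach to clipped SGD of Gorbunov et al. (2020) and Sadiev et al. (2023). The Newton step adapts Le Cam's one-step estimator (van der Vaart, 1998, §5.7), and the lower bound uses standard testing arguments (Tsybakov, 2009).

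## 3 Setting

Contexts are drawn from a distribution $\rho$ on a countable set, and the action set $\mathcal Y$ is finite. Preferences satisfy $\mathcal P(y\succ y'|x)+\mathcal P(y'\succ y|x)=1$. A comparison returns $p\sim\mathrm{Ber}(\mathcal P(y\succ y'|x))$. We extend $\mathcal P$ bilinearly to policies and their differences. Both $\mathcal P(\pi\succ\mu)$ and $\mathrm{KL}_\rho$ include an average over $x\sim\rho$.

**Regularized preference game.** The game $(\lambda,q)$ has a strength $\lambda>0$ and a full-support anchor policy $q$. Its value and suboptimality are
$$V(\pi;\mu)=\mathcal P(\mu\succ\pi)+\lambda\mathrm{KL}_\rho(\pi\|q),\qquad S(\pi)=V(\pi;\pi)-V^\star(\pi),$$
where $V^\star(\mu)=\min_\pi V(\pi;\mu)$. The minimizer $\nu_\mu$ is the best response to $\mu$. The VNW $\pi^\star$ is the policy that is its own best response (Munos et al., 2024). The *residual* of a policy is
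$$F(\pi)(x,y)=\mathcal P(\pi\succ y|x)+\lambda\log\frac{\pi(y|x)}{q(y|x)}.$$
The original game is $(\beta,\pi_{\rm ref})$, for which we write $S_\beta$ and $F_\beta$. The goal is a policy with $S_\beta\le\varepsilon$.

**Parameterization.** For $\theta\in\mathbb R^d$, let
$$J(\theta;\mu)=V(\pi_\theta;\mu),\qquad g(\theta)=\nabla_\theta J(\theta;\mu)\big|_{\mu=\pi_\theta}.$$
The score is $s_\theta=\nabla_\theta\log\pi_\theta$ and the Fisher matrix is $I(\theta)=\mathbb E[s_\theta s_\theta^\top]$, with $x\sim\rho$ and $y\sim\pi_\theta(\cdot|x)$. In this notation $g(\theta)=\mathbb E[s_\theta F(\pi_\theta)]$.

**Additional notation.** Let $\|f\|_{\rm sp}=\inf_c\|f+c\mathbf 1\|_\infty$. Set $\|f\|_{{\rm sp},\rho}^2=\mathbb E_x\|f(x)\|_{\rm sp}^2$, and define $\|f\|_{1,\rho}$ likewise. Unmarked norms are Euclidean or operator norms. The log-moment of an anchor is $H_q=\mathbb E_x\log^2(1/\min_yq(y|x))$.

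## 4 Self-Play Policy Gradients

Fix a game $(\lambda,q)$ and an improvement operator $\mathcal T$, which may be the identity. Starting from $\theta_0$ in the range of $\mathcal T$, SPG iterates
$$\theta_{t+1}=\mathcal T(\theta_t-\gamma_t\hat g_t),\qquad \pi_t=\pi_{\theta_t}.$$
The *pairwise estimator* draws $x\sim\rho$, two independent actions $y,y'\sim\pi_\theta(\cdot|x)$ and one comparison $p$. With $z=\log(\pi_\theta/q)$ at the context $x$, it returns
$$\hat g=\tfrac12\big(s_\theta(y)-s_\theta(y')\big)\,\mathrm{clip}_{[-M,M]}(A),\qquad A=\tfrac12-p+\lambda\big(z(y)-z(y')\big).\tag{1}$$
Without clipping, its mean is proportional to the gradient of Online IPO.

### 4.1 Theoretical Guarantees

**Assumption 1.** For all $\theta,h\in\mathbb R^d$ and all policies $\mu$:

- **(A1)** $\|\pi_{\theta+h}-\pi_\theta\|_{1,\rho}\le G\|h\|$.
- **(A2)** $|J(\theta+h;\mu)-J(\theta;\mu)-\langle\nabla J(\theta;\mu),h\rangle|\le\frac L2\|h\|^2$.
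- **(A3)** $\|g(\theta)\|^2+\varepsilon_{\rm PL}\ge2mS(\pi_\theta)$ on the range of $\mathcal T$, where $0<m\le L$.
- **(A4)** $S(\pi_{\mathcal T(\theta)})\le S(\pi_\theta)$.
- **(A5)** Given the past, $\hat g_t=g(\theta_t)+b_t+\xi_t$, where $\|b_t\|\le\varepsilon_{\rm grad}$, $\mathbb E\xi_t=0$ and $\mathbb E[\|\xi_t\|^2e^{\|\xi_t\|^2/D^2}]\le\sigma^2$.

Conditions (A1)–(A4) are those of Tiapkin et al. Their noise condition at batch size one gives $\mathbb Ee^{\|\xi_t\|^2/v^2}\le e$ for some $v$. This implies (A5) with $\sigma^2=D^2=2v^2$. Define
$$\bar m=m-\frac{G^2}{4\lambda},\qquad \bar L=L+\frac{G^2}{4\lambda},\qquad t_0=\frac{32m\bar L}{\bar m^2}.$$

**Theorem 1 (Convergence of SPG).** *Suppose Assumption 1 holds and $\lambda m>G^2/4$.*

**Deterministic:** *with exact gradients and $\gamma_t\equiv\gamma=\bar m/(8m\bar L)$,*
$$S(\pi_T)\le(1-\gamma\bar m/2)^TS(\pi_0)+2\varepsilon_{\rm PL}/\bar m.$$

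**Stochastic:** *with $\gamma_t=4/(\bar m(t+t_0))$, for each $T$, with probability at least $1-\delta$,*
$$S(\pi_T)\le\frac{2t_0^2\,S(\pi_0)}{(T+t_0)^2}+\frac{320\,\bar L\,\ell\,(\sigma^2T+D^2\ell)}{\bar m^2(T+t_0)^2}+\frac{4(\varepsilon_{\rm PL}+\varepsilon_{\rm grad}^2)}{\bar m}.$$

The proof, in Appendix B, rests on the following lemma.

**Lemma 1 (Descent lemma).** *Assume (A1) and (A2), and let $w(\theta)=\nabla_\theta J(\theta;\mu)|_{\mu=\nu_{\pi_\theta}}$. Then*
$$S(\pi_{\theta+h})\le S(\pi_\theta)+\langle w(\theta),h\rangle+\tfrac{\bar L}2\|h\|^2,$$
$$\|w(\theta)\|^2\le2\bar LS(\pi_\theta),\qquad\|w(\theta)-g(\theta)\|^2\le\frac{G^2}{2\lambda}S(\pi_\theta).$$

**Why is one comparison per step enough?** Tiapkin et al. bound the drift of the best response through the norm of the noisy step, which loses the cancellation of the noise. In Lemma 1 the first-order term is linear in the step, and $w(\theta_t)$ is determined before the sample is drawn. The noise in that term is therefore a martingale difference.

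Clipping is also cheap, because the range $D$ of the noise may grow like $\sqrt{T/\ell}$ without affecting the rate. To apply this to (1), we use the regularity condition of Tiapkin et al.:

- **(B1)** $\log\pi_\theta$ is $C^2$ in $\theta$, and $\|s_\theta\|\le M_g$ and $\mathbb E\|\nabla^2\log\pi_\theta\|^2\le M_h^2$ for all $\theta$.

They show (their Appendix C.4) that (B1) and $H_q<\infty$ imply (A1) and (A2) with
$$G=M_g,\qquad L=\big(\tfrac12+\lambda\sqrt{2+H_q}\big)(M_g^2+M_h)+\lambda M_g^2.\tag{2}$$

**Corollary 1 (SPG sample complexity).** *Assume (A1)–(A4), (B1), $H_q<\infty$ and $\lambda m>G^2/4$. Put $v^2=\frac12+4\lambda^2(H_q+2)$. Use the stochastic step sizes of Theorem 1 and the estimator (1) with $M=v\sqrt{T/\ell}$. After $T$ comparisons, with probability at least $1-\delta$,*
$$S(\pi_T)\le\frac{t_0S(\pi_0)}{2T}+\frac{2200\,\bar LM_g^2v^2\,\ell}{\bar m^2T}+\frac{4\varepsilon_{\rm PL}}{\bar m}.$$

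### 4.2 Necessity of a Stability Condition

Say that SPG *fails* on an instance of the original game if $\pi^\star$ lies in the policy class, and yet the exact-gradient iterates started at $\pi_{\theta_0}=\pi_{\rm ref}$ satisfy $\inf_tS_\beta(\pi_t)>0$.

**Theorem 2 (Failure of SPG).**

*(i) For every $\beta>0$ there is a context-free instance satisfying (A1)–(A4), with $d=2$, $\mathcal T=\mathrm{Id}$ and $\varepsilon_{\rm PL}=0$, on which SPG fails for every sequence of positive step sizes. For each $c<1/4$ and all large enough $\beta$, the instance can be chosen with $\beta m>cG^2$.*

*(ii) For all small enough $\beta>0$ there is a log-linear instance with four actions and two features on which SPG fails for all sufficiently small step sizes. Its Fisher matrix is positive definite, and it satisfies (3) below with $\varepsilon_{\rm bias}=0$ on every compact set. Failure occurs both for $\mathcal T=\mathrm{Id}$ and for a projection onto a compact set under which (A1)–(A4) hold with $\varepsilon_{\rm PL}=0$.*

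Thus $1/4$ is the least $c$ for which $\beta m>cG^2$ guarantees convergence under (A1)–(A4). The proof is in Appendix C.

## 5 Proximal Point Method with Self-Play Policy Gradients

Theorem 2 shows that some stabilization is needed. From now on $\beta\le1$.

### 5.1 PP–SPG Method

Fix $\lambda>\beta$, put $\alpha=\beta/\lambda$, and start from $\pi_0=\pi_{\theta_0}=\pi_{\rm ref}$. Outer step $k$ forms the anchor $q_k\propto\pi_{\rm ref}^\alpha\pi_k^{1-\alpha}$. It then runs $T_k$ steps of SPG on the game $(\lambda,q_k)$, as in Corollary 1, with operator $\mathcal T_k$ and initial point $\mathcal T_k(\theta_k)$. The last inner iterate is $\theta_{k+1}$.

**Assumption 2.** Condition (B1) holds, and:

- **(B2)** $H_{\pi_{\rm ref}}<\infty$.
- **(B3)** There are $C_c>0$ and $\varepsilon_c\ge0$, with $\lambda^2\ge C_cM_g^2/2$, such that the following holds in every inner game with $\|\log(q_k/\pi_{\rm ref})\|_{{\rm sp},\rho}\le2/\beta$. The operator $\mathcal T_k$ satisfies (A4), and on its range
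$$\|F(\pi_\theta)\|^2_{{\rm sp},\rho}\le C_c\|g(\theta)\|^2+\varepsilon_c.$$

This covers both settings of Tiapkin et al.

**Fisher-compatible policies.** They assume that, on the range of $\mathcal T_k$,
$$I(\theta)\succeq\mu_F\mathrm{Id},\qquad\big\|F(\pi_\theta)-s_\theta^\top I(\theta)^{-1}g(\theta)\big\|_{{\rm sp},\rho}^2\le\varepsilon_{\rm bias}.\tag{3}$$
The triangle inequality gives (B3) with $C_c=2M_g^2/\mu_F^2$, $\varepsilon_c=2\varepsilon_{\rm bias}$ and their choice $\lambda=\sqrt2M_g^2/\mu_F$.

**Tabular softmax.** In the context-free case they construct (their Appendix C.3) an operator that satisfies (A4) and enforces $\pi_\theta\ge\tau\pi_{\rm ref}$, where
$$\tau=\min\Big\{e^{-1/\lambda-2\|\log(q_k/\pi_{\rm ref})\|_{\rm sp}},\ \big(1+1/\min_y\pi_{\rm ref}(y)\big)^{-1}\Big\}.$$
For $\lambda\ge1$ and the anchors in (B3), all probabilities are then at least some $p_0>0$ independent of $\lambda$ and $k$. Since $g_y=\pi_\theta(y)(F_y-\mathbb E_{\pi_\theta}F)$, condition (B3) holds with $C_c=p_0^{-2}$, $\varepsilon_c=0$ and $\lambda=2/p_0$.

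### 5.2 Theoretical Guarantees

**Theorem 3 (PP–SPG sample complexity).** *Under Assumption 2 there is a constant $C$, polynomial in $1/\beta,\lambda,M_g,M_h,C_c,H_{\pi_{\rm ref}}$, with the following property. For all $\varepsilon,\delta\in(0,1)$, PP–SPG with the schedule of Appendix D uses at most $C\ell/\varepsilon$ comparisons, one per update. With probability at least $1-\delta$, its last iterate satisfies*
$$S_\beta(\pi_K)\le\frac{\|F_\beta(\pi_K)\|_{{\rm sp},\rho}^2}{2\beta}\le\varepsilon+C\varepsilon_c.$$

### 5.3 A Newton Step and the Minimax Rate

The conditioning constants can be removed from the leading term when (3) holds near the equilibrium.

**Assumption 3.** For some $\bar S>0$, condition (3) holds for the original game at every $\theta$ with $S_\beta(\pi_\theta)\le\bar S$.

Tabular softmax with zero-mean logits satisfies this with $d=|\mathcal Y|-1$ and $\varepsilon_{\rm bias}=0$. Indeed, by (7) below, a small sublevel set stays away from the boundary of the simplex.

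Given the output $\theta$ of PP–SPG, draw $n$ fresh samples $(x_j,y_j,y_j',p_j)$ from $\pi_\theta$. Let $\hat g$ be the average of (1) for the original game with $M=2$. Write $s_j,s_j'$ for the scores of $y_j,y_j'$, and set
$$\hat B=\frac1n\sum_{j=1}^n\Big[(\tfrac12-p_j)\,s_js_j'^\top+\beta s_js_j^\top\Big],\qquad\theta^+=\theta-\hat B^{-1}\hat g.\tag{4}$$
If $\hat B$ is singular, put $\theta^+=\theta$.

**Theorem 4 (Upper bound).** *Under Assumptions 2 and 3 there are $c,C>0$, depending only on $\mu_F$, $\bar S$ and the constants listed in Theorem 3, such that the following holds when $\varepsilon,\varepsilon_c\le c$. Run PP–SPG with accuracy $\varepsilon^{2/3}$ and failure probability $\delta/3$. Then apply (4) with $n=\lceil256(2d+\ell)/(\beta\varepsilon)\rceil$. The total number of comparisons is at most*
$$\frac{512\,(d+\ell)}{\beta\varepsilon},$$
*and $S_\beta(\pi_{\theta^+})\le\varepsilon+\varepsilon_{\rm bias}/\beta+C\varepsilon_c^2$ with probability at least $1-\delta$.*

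**Theorem 5 (Lower bound).** *Let $d\ge1$, $\varepsilon\le\beta/576$ and $\delta\le1/4$. There is a family of games that differ only in $\mathcal P$ and satisfy Assumptions 2 and 3, with $\varepsilon_c=\varepsilon_{\rm bias}=0$ and constants depending only on $(\beta,d)$, for which the following holds. Any algorithm that makes at most $n$ adaptive comparisons and achieves $S_\beta\le\varepsilon$ with probability at least $1-\delta$ on each game has*
$$n\ge\frac{c_0(d+\ell)}{\beta\varepsilon},$$
*where $c_0>0$ is universal.*

Both proofs are in Appendix E.

## 6 Conclusion

Self-play policy gradients attain the optimal $1/\varepsilon$ sample complexity without batching. The plain method needs a stability condition, whose best constant is $1/4$, while the proximal method attains this rate for every $\beta\le1$.

Some limitations remain. The constant $1/4$ is approached as $\beta\to\infty$, and we do not determine the best constant at a fixed $\beta$. The Newton step solves a $d\times d$ system, and its threshold $c$ can be exponentially small in $1/\beta$ for tabular policies. We do not analyze the moving-average variant Nash Prox.

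## Appendix A. Preference and Value Properties

We collect some standard facts. Let $\Delta,\Delta'$ sum to zero over actions in every context. The matrix $\mathcal P-\frac12$ is skew-symmetric with entries in $[-\frac12,\frac12]$, so
$$\mathcal P(\Delta\succ\Delta)=0,\quad|\mathcal P(\Delta\succ y|x)|\le\tfrac12\|\Delta(x)\|_1,\quad|\mathcal P(\Delta\succ\Delta')|\le\tfrac12\|\Delta\|_{1,\rho}\|\Delta'\|_{1,\rho}.\tag{5}$$

The Gibbs variational formula gives $\nu_\mu\propto q\,e^{-\mathcal P(\mu\succ\cdot)/\lambda}$ and
$$V^\star(\mu)=-\lambda\,\mathbb E_x\log\mathbb E_qe^{-\mathcal P(\mu\succ y|x)/\lambda},\qquad V(\pi;\mu)-V^\star(\mu)=\lambda\mathrm{KL}_\rho(\pi\|\nu_\mu).$$
In particular $\nu_\pi\propto\pi e^{-F(\pi)/\lambda}$. Hence $F(\pi^\star)$ is constant in $y$, and
$$S(\pi)=\lambda\mathrm{KL}_\rho(\pi\|\nu_\pi)=\lambda\,\mathbb E_x\log\mathbb E_\pi e^{-(F(\pi)-\mathbb E_\pi F(\pi))/\lambda}.\tag{6}$$

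By symmetry of the preferences, $S(\pi)\ge V(\pi;\pi)-V(\pi^\star;\pi)=V(\pi;\pi^\star)-V(\pi^\star;\pi^\star)$. Together with Hoeffding's lemma applied to (6), this gives
$$\lambda\mathrm{KL}_\rho(\pi\|\pi^\star)\le S(\pi)\le\frac{\|F(\pi)\|^2_{{\rm sp},\rho}}{2\lambda}.\tag{7}$$

## Appendix B. Self-Play Policy Gradients

### B.1 Proof of Lemma 1

Write $\pi=\pi_\theta$, $\pi'=\pi_{\theta+h}$, $\nu=\nu_\pi$ and $\Delta=\pi'-\pi$. By the Gibbs formula, (5) and Hoeffding's lemma,
$$V^\star(\pi)-V^\star(\pi')=\lambda\,\mathbb E_x\log\mathbb E_\nu e^{-\mathcal P(\Delta\succ y|x)/\lambda}\le\mathcal P(\nu\succ\Delta)+\frac{\|\Delta\|_{1,\rho}^2}{8\lambda}.$$
Since $V(\pi;\pi)=\frac12+\lambda\mathrm{KL}_\rho(\pi\|q)$, condition (A1) yields
$$S(\pi')-S(\pi)\le J(\theta+h;\nu)-J(\theta;\nu)+\frac{G^2\|h\|^2}{8\lambda}.$$
Now (A2) gives the first claim. The second follows by taking $h=-w/\bar L$ and using $S\ge0$.

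For the third, $w-g$ is the gradient at $\theta$ of $\theta'\mapsto\mathcal P(\nu-\pi\succ\pi_{\theta'})$. By (5) and (A1), this map is $\frac G2\|\nu-\pi\|_{1,\rho}$-Lipschitz. Pinsker's inequality and (6) give $\|\nu-\pi\|_{1,\rho}^2\le2S(\pi)/\lambda$. ∎

### B.2 Proof of Theorem 1

Write $S_t=S(\pi_t)$, $w_t=w(\theta_t)$, $g_t=g(\theta_t)$ and $\varepsilon_0=\varepsilon_{\rm PL}+\varepsilon_{\rm grad}^2$.

**Step 1: One update.** By polarization and Lemma 1,
$$-\langle w_t,g_t\rangle\le-\tfrac12\|w_t\|^2-\tfrac12\|g_t\|^2+(m-\bar m)S_t.$$
We also have
$$-\langle w_t,b_t\rangle\le\tfrac12\|w_t\|^2+\tfrac12\|b_t\|^2,\qquad\tfrac12\|\hat g_t\|^2\le2\|g_t\|^2+2\|b_t\|^2+\|\xi_t\|^2.$$
Lemma 1 and (A4) therefore give
$$\begin{aligned}S_{t+1}\le{}&S_t+\gamma_t(m-\bar m)S_t-\tfrac{\gamma_t}2(1-4\bar L\gamma_t)\|g_t\|^2+\gamma_t(\tfrac12+2\bar L\gamma_t)\|b_t\|^2\\&-\gamma_t\langle w_t,\xi_t\rangle+\bar L\gamma_t^2\|\xi_t\|^2.\end{aligned}$$
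Both schedules satisfy $4\bar L\gamma_t\le\bar m/(2m)\le\frac12$. By (A3), the term in $\|g_t\|^2$ is then at most $-\gamma_t(m-\bar m/2)S_t+\gamma_t\varepsilon_{\rm PL}/2$. Hence
$$S_{t+1}\le(1-\gamma_t\bar m/2)S_t+\gamma_t\varepsilon_0-\gamma_t\langle w_t,\xi_t\rangle+\bar L\gamma_t^2\|\xi_t\|^2.\tag{8}$$
Unrolling (8) proves the deterministic claim.

**Step 2: Weights.** Put $n_t=t+t_0\ge32$, $N_t=(n_t-1)(n_t-2)$ and $X_t=N_tS_t$. Multiply (8) by $N_{t+1}=n_t(n_t-1)$ and sum. Since $\sum_{t<T}(n_t-1)\le N_T/2$, for $k\le T$ we get
$$X_k\le X_0+\frac{2N_T\varepsilon_0}{\bar m}+\frac{16\bar L}{\bar m^2}\sum_{t<T}\|\xi_t\|^2-\frac4{\bar m}\sum_{t<k}(n_t-1)\langle w_t,\xi_t\rangle.\tag{9}$$
Define
$$W=\sigma^2T+D^2\ell,\qquad Q=X_0+\frac{2N_T\varepsilon_0}{\bar m}+\frac{16\bar LW}{\bar m^2},\qquad R=2Q+\frac{256\bar LW\ell}{\bar m^2},$$
$$u_t=-\frac{(n_t-1)\,w_t}{2\sqrt{\bar LR}}\,\mathbf 1\{X_t\le R\}.$$
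The vector $u_t$ is determined by the past. It satisfies $\|u_t\|\le1$, because $\|w_t\|^2\le2\bar LS_t$ and $n_t-1\le2(n_t-2)$.

**Step 3: Concentration.** Let $0<a\le1/D$. We have $e^z\le1+z+\frac12z^2e^{|z|}$ and $a\|\xi_t\|\le\frac14+\|\xi_t\|^2/D^2$. With (A5), these give the conditional bound
$$\mathbb Ee^{a\langle u_t,\xi_t\rangle}\le e^{a^2\sigma^2}.$$
Similarly, $e^z\le1+ze^z$ gives $\mathbb Ee^{\|\xi_t\|^2/D^2}\le e^{\sigma^2/D^2}$.

Apply Ville's maximal inequality to the first bound with $a=\sqrt{\ell/W}$, and Markov's inequality to the second. With probability at least $1-2e^{-\ell}\ge1-\delta$,
$$\max_{k\le T}\sum_{t<k}\langle u_t,\xi_t\rangle\le2\sqrt{W\ell},\qquad\sum_{t<T}\|\xi_t\|^2\le W.$$

**Step 4: Induction.** On this event, suppose $X_t\le R$ for all $t<k$. Then (9) gives
$$X_k\le Q+\frac{16}{\bar m}\sqrt{\bar LRW\ell}\le Q+\frac R2+\frac{128\bar LW\ell}{\bar m^2}=R.$$
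Hence $S_T\le R/N_T$. The stated bound follows from $\ell\ge1$, $N_0/N_T\le t_0^2/n_T^2$ and $N_T\ge0.9\,n_T^2$. ∎

### B.3 Proof of Corollary 1

Without clipping, (1) is unbiased. Indeed, the conditional mean of $A$ is antisymmetric in $(y,y')$ and the score is centered, so the mean of (1) is $\mathbb E[s_\theta(y)A]=\mathbb E[s_\theta F(\pi_\theta)]$.

The positive part of $z$ is at most $\log(1/\min_yq(y|x))$. Since $\mathbb Ee^{-z}=1$, we have $\mathbb P(-z>u)\le e^{-u}$. Thus $\mathbb Ez^2\le H_q+2$ and $\mathbb EA^2\le v^2$.

The clipping bias is at most $M_g\mathbb E(|A|-M)_+\le M_gv^2/(4M)$. The noise satisfies $\|\xi_t\|\le2M_gM$ and $\mathbb E\|\xi_t\|^2\le M_g^2v^2$. So (A5) holds with
$$\sigma^2=eM_g^2v^2,\qquad D^2\ell=4M_g^2v^2T,\qquad\varepsilon_{\rm grad}^2=\frac{M_g^2v^2\ell}{16T}.$$
Substitute these into Theorem 1, using $(T+t_0)^2\ge4Tt_0$ and $\bar m\le\bar L$. ∎

## Appendix C. Proof of Theorem 2

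We build both examples with a uniform reference policy and a different starting policy $\pi_{\theta_0}$. To make $\pi_{\theta_0}$ the reference, replace the preferences by
$$\mathcal P(y\succ y')-\beta\log\frac{\pi_{\theta_0}(y)}{\pi_{\theta_0}(y')}.\tag{10}$$
The two changes together alter $V(\pi;\mu)$ only by a function of $\mu$. They therefore preserve $g$, $S_\beta$, $\pi^\star$, (A1)–(A4) and (3). We only have to check that (10) lies in $[0,1]$.

### C.1 The constant $1/4$

**The game.** Work on the circle $\mathbb R/4\mathbb Z$, and write $\langle\cdot\rangle$ for the mean over it. Let $k$ be the $n$-th Fejér mean of the square wave equal to $1$ on $(0,2)$ and $-1$ on $(2,4)$. It is an odd trigonometric polynomial of degree at most $n$, with $\max|k|<1$. If $\mathsf K_n$ is the Fejér kernel of mean one, then
$$k'(a)=\tfrac12\big(\mathsf K_n(a)-\mathsf K_n(a-2)\big),\qquad\text{so}\qquad\langle|k'|\rangle\le1.$$

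The autocorrelation $\Lambda(a)=\langle k(\cdot)k(\cdot-a)\rangle$ is even and bounded by one. As $n\to\infty$ it tends uniformly to $1-|a|$ on $[-2,2]$. Consequently
$$\kappa_1:=\langle k^2\rangle\to1,\qquad\kappa_2:=\langle k'\Lambda\rangle\to1.$$
Fix $n$ large enough that $\kappa_1,\kappa_2>0$.

Let $\mathcal Y$ consist of $N>2n$ equally spaced points. Averages over $\mathcal Y$ of trigonometric polynomials of degree at most $2n$ then equal their circle means. Take $N$ so large that every translate of $|k'|$ has average at most $1+1/n$ over $\mathcal Y$. Set
$$\mathcal P(y\succ y')=\tfrac12+\tfrac12k(y-y').$$
The uniform policy is the VNW.

**The policies.** For $\theta=(r,\varphi)$, put $b=\beta^{-1/2}$, $f=\tanh(br)$ and $a=\varphi+br$. For a small $\eta>0$, define
$$\pi_\theta(y)=\frac{1+\eta f\,k(y-a)}N.$$
The VNW corresponds to $r=0$. Condition (A1) holds with $G=\eta\,[\,b+(1+1/n)(1+b)\,]$. Condition (A2) holds for large enough $L$, because the probabilities are bounded below and have bounded first and second derivatives.

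Below, $O(\cdot)$ is uniform in $\theta$ for fixed $\beta,n,N$. We have
$$F(\pi_\theta)(y)=\tfrac12+\eta f\,(\tfrac12\Lambda+\beta k)(y-a)+O(\eta^2f^2).$$
Using $\langle k\Lambda\rangle=\langle kk'\rangle=0$, we get
$$\sum_y\partial_f\pi\,F=\eta^2f\beta\kappa_1+O(\eta^3f^2),\qquad\sum_y\partial_a\pi\,F=-\tfrac12\eta^2f^2\kappa_2+O(\eta^3f^2).$$
By the chain rule, $g(\theta)=\eta^2f\,[\Gamma(f)+O(\eta)]$, where
$$\Gamma(f)=\Big(\sqrt\beta\,\kappa_1(1-f^2)-\tfrac12b\kappa_2f,\ \ -\tfrac12\kappa_2f\Big).$$

**The PL constant.** The vector $\Gamma$ never vanishes on $[-1,1]$. Let $\Gamma_*>0$ be its least norm there. By (7),
$$S_\beta(\pi_\theta)\le\frac{\eta^2f^2\,(\beta+\frac12+O(\eta))^2}{2\beta}.$$
So (A3) holds on all of $\mathbb R^2$ with $\varepsilon_{\rm PL}=0$ and a constant $m$ such that
$$\frac{\beta m}{G^2}\ \longrightarrow\ \left(\frac{\beta}{\beta+\frac12}\cdot\frac{\Gamma_*}{b+(1+1/n)(1+b)}\right)^2\qquad(\eta\to0).$$
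When $\kappa_1=\kappa_2=1$ and $\beta\ge1$, we have
$$\Gamma_*\ge\min_{z\in[0,1]}\sqrt{\beta z^2+\tfrac{1-z}4}-\tfrac b2\ge\sqrt{\tfrac14-\tfrac1{64\beta}}-\tfrac b2.$$
Given $c<1/4$, take $\beta$ large, then $n$ large, then $\eta$ small. This makes $\beta m/G^2>c$.

**Failure.** The first coordinate of $\Gamma(1)$ is negative. Hence there is $f_0\in(0,1)$ such that, for small $\eta$, the $r$-coordinate of $g$ is negative whenever $f\ge f_0$. Start at $f=f_0$. Every step then increases $r$, whatever its size, so $f\ge f_0$ at all times. By (7) and Pinsker's inequality,
$$S_\beta(\pi_t)\ge\tfrac\beta2(\eta f_0\kappa_1)^2.$$
Finally, (10) lies in $[0,1]$ for small $\eta$, because $\max|k|<1$. ∎

### C.2 Log-linear policies

Let $\mathcal Y=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$ and $\mathcal P(y\succ y')=\frac12+\frac14\det(y,y')$. Put
$$u=\theta_1+\theta_2,\qquad v=\theta_2,\qquad\pi_\theta(y)\propto e^{uy_1+vy_2}.$$
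The VNW is uniform and corresponds to $\theta=0$. The Fisher matrix is positive definite and $F(\pi_\theta)$ is affine in $y$. So (3) holds with $\varepsilon_{\rm bias}=0$ on compact sets.

With $Z=\cosh u+\cosh v$, the mean action is $\bar y=(\sinh u,\sinh v)/Z$. Differentiation gives
$$-g(\theta)=\frac{\cosh u\cosh v}{4Z^2}\,X(\theta)-\beta\,\mathbb E[s_\theta\log\pi_\theta],\qquad X=(\tanh v,\ \tanh v-\tanh u).$$
The first term and $\mathbb E[s_\theta\log\pi_\theta]$ are bounded on $\mathbb R^2$.

**A barrier.** We use the classical Poincaré–Lyapunov correction of a quadratic function. Near zero, $X=(\theta_2,-\theta_1)+O(\|\theta\|^3)$ and
$$\langle\theta,X\rangle=u\tanh v-v\tanh u=\tfrac13\big(\theta_1^3\theta_2+3\theta_1^2\theta_2^2+2\theta_1\theta_2^3\big)+O(\|\theta\|^6).$$
Let $\Phi=12\|\theta\|^2+P$, where $P=-2\theta_1^4+4\theta_2^4+3\theta_1\theta_2^3-3\theta_1^3\theta_2$. Then
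$$\theta_2\partial_1P-\theta_1\partial_2P=3\theta_1^4-8\theta_1^3\theta_2-18\theta_1^2\theta_2^2-16\theta_1\theta_2^3+3\theta_2^4.$$
Adding $24\langle\theta,X\rangle$ gives
$$\langle\nabla\Phi,X\rangle=3\|\theta\|^4+O(\|\theta\|^6).$$

Fix $r>0$ so small that, for $0<\|\theta\|\le3r$,
$$\langle\nabla\Phi,X\rangle>0,\qquad11\|\theta\|^2\le\Phi\le13\|\theta\|^2,\qquad\|\bar y\|_\infty\le\tfrac18.$$
For small $\beta$, the quantity $\langle\nabla\Phi,-g\rangle$ has a positive lower bound on the annulus $r\le\|\theta\|\le3r$. For small enough step sizes, every step has length at most $r$, and a step from the annulus does not decrease $\Phi$.

**Failure.** Let $U=\{\|\theta\|\le2r,\ \Phi<13r^2\}$, which contains the open ball of radius $r$. A step from $\|\theta\|>3r$ is too short to enter $U$. Any other point outside $U$ lies in the annulus and has $\Phi\ge13r^2$, so its successor is also outside $U$.

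Starting at $\|\theta_0\|=3r$, we therefore have $\|\theta_t\|\ge r$ for all $t$. The divergence $\mathrm{KL}(\pi_\theta\|\pi^\star)$ increases along rays from zero and is positive on $\|\theta\|=r$. By (7), SPG fails. For small $\beta$, (10) lies in $[0,1]$.

**The projected version.** The unregularized suboptimality is $\frac14\|\bar y\|_\infty$, and $S_\beta$ differs from it by at most $\beta\log4$. Moreover $\|\bar y\|_1\to1$ as $\|\theta\|\to\infty$. For small $\beta$, the set $\{S_\beta\le1/16\}$ is thus compact and contains $\{\|\theta\|\le3r\}$ in its interior.

Let $\mathcal T$ be a nearest-point projection onto this set. It satisfies (A4) and never moves a point into $U$, so SPG still fails. Conditions (A1) and (A2) follow from (2). Condition (A3), with $\varepsilon_{\rm PL}=0$, follows from (3) and (7). ∎

## Appendix D. Analysis of PP–SPG

In this appendix $\pi^\star$ is the VNW of the original game. Let $\zeta_{k+1}$ be the residual of $\pi_{k+1}$ in the game $(\lambda,q_k)$. Put $\varkappa=1-\alpha/2$ and $e_k=\varkappa^k+\bar\varepsilon$, where $\bar\varepsilon\in[0,1]$. The next lemma adapts the proximal analysis of Tiapkin et al. to decreasing tolerances.

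**Lemma 2.** *If $\|\zeta_j\|^2_{{\rm sp},\rho}\le e_j$ for $1\le j\le k$, then*
$$\|\log(\pi_k/\pi_{\rm ref})\|_{{\rm sp},\rho}\le2/\beta,\qquad\|F_\beta(\pi_k)\|_{{\rm sp},\rho}^2\le10e_k/\beta^2.$$

*Proof.* Up to a function of $x$,
$$\lambda\log\frac{\pi_{j+1}}{\pi_{\rm ref}}=(\lambda-\beta)\log\frac{\pi_j}{\pi_{\rm ref}}+\zeta_{j+1}-\mathcal P(\pi_{j+1}\succ\cdot).$$
The last two terms have total seminorm at most $\sqrt2+\frac12<2$. Induction gives the first claim. It also shows that the divergences below are finite.

Let $\Delta=\pi_{j+1}-\pi^\star$. Since $F_\beta(\pi^\star)$ is constant in $y$, up to a function of $x$ we have
$$\lambda\log\frac{\pi_{j+1}}{\pi^\star}=(\lambda-\beta)\log\frac{\pi_j}{\pi^\star}+\zeta_{j+1}-\mathcal P(\Delta\succ\cdot).\tag{11}$$
Put $a_j=\mathrm{KL}_\rho(\pi^\star\|\pi_j)$ and $c_j=\|\log(\pi_j/\pi^\star)\|_{{\rm sp},\rho}$. Pair (11) with $\Delta$, use $\mathcal P(\Delta\succ\Delta)=0$, and drop the term $-(\lambda-\beta)\mathrm{KL}_\rho(\pi_{j+1}\|\pi_j)$. This gives
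$$\lambda a_{j+1}+\beta\mathrm{KL}_\rho(\pi_{j+1}\|\pi^\star)\le(\lambda-\beta)a_j+\sqrt{e_{j+1}}\,\|\Delta\|_{1,\rho}.$$
Young's and Pinsker's inequalities yield
$$a_{j+1}\le(1-\alpha)a_j+\frac{\alpha e_{j+1}}{2\beta^2}.$$
Taking seminorms in (11), and using (5), Pinsker's inequality and convexity of the square, we also get
$$c_{j+1}^2\le(1-\alpha)c_j^2+\frac\alpha{\beta^2}\Big(\sqrt{e_{j+1}}+\sqrt{a_{j+1}/2}\Big)^2.$$

Initially $a_0\le1/(2\beta)$, since $V(\pi^\star;\pi^\star)\le V(\pi_{\rm ref};\pi^\star)\le1$. Also $c_0\le1/(2\beta)$, since $F_\beta(\pi^\star)$ is constant in $y$. We have $(1-\alpha)e_j\le\varkappa^2e_j\le\varkappa e_{j+1}$ and $\beta\le1$, so induction gives
$$a_j\le e_j/\beta^2,\qquad c_j^2\le6e_j/\beta^4.$$
Finally, $\|F_\beta(\pi_k)\|_{{\rm sp},\rho}\le\beta c_k+\sqrt{a_k/2}$, and $(\sqrt6+1/\sqrt2)^2<10$. ∎

**Proof of Theorem 3.**

*One inner run.* Consider an inner game with $\|\log(q_k/\pi_{\rm ref})\|_{{\rm sp},\rho}\le2/\beta$. A log-ratio of two distributions has nonnegative maximum and nonpositive minimum. Its sup norm is therefore at most twice its span seminorm, which gives
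$$\sqrt{H_{q_k}}\le\sqrt{H_{\pi_{\rm ref}}}+4/\beta.$$
This bounds, uniformly in $k$, the constant $L$ in (2), the constant $v$ of Corollary 1, and the initial suboptimality $S\le\frac12+\lambda\sqrt{H_{q_k}}$. We run every inner loop with these uniform bounds.

By (7) and (B3), condition (A3) holds with $m=\lambda/C_c$ and $\varepsilon_{\rm PL}=\varepsilon_c/C_c$. Enlarge $L$ to $m$ if necessary. The condition on $\lambda$ gives $\bar m\ge m/2$.

Next, (A2) and $J(\cdot;\pi_\theta)\ge V^\star(\pi_\theta)$ imply $\|g\|^2\le2LS$. So (B3) gives $\|\zeta_{k+1}\|_{{\rm sp},\rho}^2\le2C_cLS(\pi_{k+1})+\varepsilon_c$. By Corollary 1, with conditional probability at least $1-\delta_k$,
$$\|\zeta_{k+1}\|_{{\rm sp},\rho}^2\le\frac{C_1\log(3/\delta_k)}{T_k}+\bar\varepsilon,\qquad\bar\varepsilon=\Big(1+\frac{16C_cL}\lambda\Big)\varepsilon_c,\tag{12}$$
where $C_1\ge1$ is polynomial in the listed constants.

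*The schedule.* If $\bar\varepsilon>1$, take $K=0$. The claim then holds because $\|F_\beta(\pi_{\rm ref})\|_{{\rm sp},\rho}\le\frac12$. Otherwise let $K$ be the least integer with $\varkappa^K\le\beta^3\varepsilon/5$, and for $0\le k<K$ set
$$\delta_k=2^{k-K}\delta,\qquad T_k=\big\lceil C_1\varkappa^{-(k+1)}\log(3/\delta_k)\big\rceil.$$
Suppose the first $k$ inner runs meet their tolerances. By Lemma 2, the anchor $q_k$ satisfies the bound in (B3). By (12), the next run meets the tolerance $e_{k+1}$ except with conditional probability $\delta_k$. All runs therefore succeed with probability at least $1-\delta$. On this event, Lemma 2 and (7) give
$$S_\beta(\pi_K)\le\frac{\|F_\beta(\pi_K)\|^2_{{\rm sp},\rho}}{2\beta}\le\frac{5e_K}{\beta^3}\le\varepsilon+\frac{5\bar\varepsilon}{\beta^3}.$$

*The cost.* Since $\varkappa^{-K}\le10/(\beta^3\varepsilon)$, the number of comparisons is
$$\sum_{k<K}T_k\le2C_1\ell\,\varkappa^{-K}\sum_{j\ge1}(1+j)\varkappa^{j-1}\le\frac{160\,C_1\ell}{\alpha^2\beta^3\varepsilon}.\qquad∎$$

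## Appendix E. The Minimax Rate

### E.1 Proof of Theorem 4

All quantities refer to the original game. The letter $C$ denotes constants with the dependence allowed in the theorem. Condition on the success of PP–SPG, and put
$$\varrho=\|F(\pi_\theta)\|_{{\rm sp},\rho},\qquad\iota=2d+\ell,\qquad\omega=\varrho+\sqrt{\iota/n}.$$
Theorem 3 gives $\omega^4\le C(\varepsilon^{4/3}+\varepsilon_c^2)$. By choosing $c$ small, we may take $\omega$ below any required constant. In particular, Assumption 3 applies at $\theta$. Write $I=I(\theta)$.

**Step 1: The gradient estimate.** Let $f(x)=\|F(\pi_\theta)(x)\|_{\rm sp}$. The definition of $F$ gives $|A|\le\frac32+2f(x)$. Thus
$$(|A|-2)_+\le(2f(x)-\tfrac12)_+\le2f(x)^2,$$
and the bias of $\hat g$ is at most $2M_g\varrho^2$.

Each summand of $I^{-1/2}\hat g$ has norm at most $2M_g/\sqrt{\mu_F}$. Its second moment in any unit direction is at most $2$, because $\mathbb E(s_j-s_j')(s_j-s_j')^\top=2I$. Apply Bernstein's inequality on a $\frac12$-net of the sphere with at most $5^d$ points. With probability at least $1-5^de^{-\iota}\ge1-\delta/3$,
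$$\|I^{-1/2}(\hat g-g(\theta))\|\le4\sqrt{\iota/n}+C\omega^2.\tag{13}$$

**Step 2: The matrix estimate.** We have $B:=\mathbb E\hat B=\Omega+\beta I$, where
$$\Omega=\mathbb E\big[(\mathcal P(y'\succ y|x)-\tfrac12)\,s_\theta(y)s_\theta(y')^\top\big]$$
is skew-symmetric. Hence $\|B^{-1}\|\le1/(\beta\mu_F)$.

The summands of $\hat B$ have Frobenius norm at most $2M_g^2$. The bounded differences inequality gives $\|\hat B-B\|\le C\sqrt{\ell/n}\le C\omega$ with probability at least $1-\delta/3$. For small $\omega$ this implies $\|\hat B^{-1}\|\le C$. Since $\|g(\theta)\|\le M_g\varrho$, the step $h=\theta^+-\theta$ satisfies $\|h\|\le C\omega$.

**Step 3: Linearization.** Define the Taylor remainders
$$R_1=\pi_{\theta+h}-\pi_\theta-\nabla\pi_\theta^\top h,\qquad R_2=\log\pi_{\theta+h}-\log\pi_\theta-s_\theta^\top h.$$
From $g(\theta)=\mathbb E_x\sum_y\nabla\pi_\theta\,F(\pi_\theta)$ we obtain the identity
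$$g(\theta^+)-g(\theta)-Bh=\mathbb E_x\sum_y(\nabla\pi_{\theta^+}-\nabla\pi_\theta)F(\pi_{\theta^+})+\mathbb E_{x,\,y\sim\pi_\theta}\big[s_\theta\big(\mathcal P(R_1\succ y|x)+\beta R_2\big)\big].$$
We have $\nabla^2\pi=\pi(ss^\top+\nabla^2\log\pi)$. So at every parameter, $x\mapsto\sum_y\|\nabla^2\pi(y|x)\|$ has $L^2(\rho)$-norm at most $M_g^2+M_h$. The terms on the right are bounded as follows.

- The first is unchanged when a function of $x$ is added to $F$. By Cauchy–Schwarz it is at most $C\|h\|\,\|F(\pi_{\theta^+})\|_{{\rm sp},\rho}$. Moreover, $\|F(\pi_{\theta^+})\|_{{\rm sp},\rho}\le\varrho+(\frac12+\beta)M_g\|h\|\le C\omega$.
- The term in $R_1$ is at most $C\|h\|^2$, by (5) and Taylor's formula.
- The term in $R_2$ is at most $C\|h\|^2$, by Taylor's formula, (B1) and $\pi_\theta\le e^{M_g\|h\|}\pi_{\theta+th}$ for $t\in[0,1]$.

Also $g(\theta)+Bh=g(\theta)-\hat g+(B-\hat B)h$. With (13), this gives
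$$\|I^{-1/2}g(\theta^+)\|\le4\sqrt{\iota/n}+C\omega^2.$$
By (B1), the Fisher matrix is $(M_g^3+2M_gM_h)$-Lipschitz in $\theta$. Hence $I(\theta^+)\succeq I/2$ for small $\omega$, and
$$g(\theta^+)^\top I(\theta^+)^{-1}g(\theta^+)\le64\,\iota/n+C\omega^4.\tag{14}$$

**Step 4: Suboptimality.** By (7), $S_\beta(\pi_{\theta^+})\le C\omega^2\le\bar S$, so Assumption 3 applies at $\theta^+$. Write
$$F(\pi_{\theta^+})=u^\top s_{\theta^+}+\phi,\qquad u=I(\theta^+)^{-1}g(\theta^+),\qquad\|\phi\|^2_{{\rm sp},\rho}\le\varepsilon_{\rm bias}.$$
By (6) and Cauchy–Schwarz, with inner expectations under $\pi_{\theta^+}(\cdot|x)$,
$$S_\beta(\pi_{\theta^+})\le\tfrac\beta2\,\mathbb E_x\log\mathbb Ee^{-2u^\top s_{\theta^+}/\beta}+\tfrac\beta2\,\mathbb E_x\log\mathbb Ee^{-2(\phi-\mathbb E\phi)/\beta}.$$
For small $\omega$ we have $2M_g\|u\|\le\beta$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the first term is at most $2u^\top I(\theta^+)u/\beta$. By Hoeffding's lemma, the second is at most $\varepsilon_{\rm bias}/\beta$. Now (14) yields
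$$S_\beta(\pi_{\theta^+})\le\frac{128\,\iota}{\beta n}+\frac{\varepsilon_{\rm bias}}\beta+C(\varepsilon^{4/3}+\varepsilon_c^2).$$
The first term is at most $\varepsilon/2$, and so is $C\varepsilon^{4/3}$ for small $c$. The cost is at most $n+C\ell\varepsilon^{-2/3}$, which is at most $512(d+\ell)/(\beta\varepsilon)$ for small $c$. ∎

### E.2 Proof of Theorem 5

**The family.** Take $d$ equally likely contexts, two actions and a uniform reference. Let $\theta_x$ be the logit of action $1$ in context $x$. For $v\in\{\pm1\}^d$, set
$$\mathcal P_v(1\succ2|x)=\tfrac12+\Delta v_x,\qquad\Delta=6\sqrt{\beta\varepsilon}\le\beta/4.$$
For every $\mu$ we have $\mathcal P_v(\mu\succ2|x)-\mathcal P_v(\mu\succ1|x)=\Delta v_x$. In any game $(\lambda,q)$, the best response therefore does not depend on the opponent. Its logit is that of $q$ plus $\Delta v_x/\lambda$, and $S(\pi)=\lambda\mathrm{KL}_\rho(\pi\|\pi^\star)$.

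**The assumptions.** Conditions (B1) and (B2) are immediate. The class is tabular, so (3) holds with $\varepsilon_{\rm bias}=0$ on every bounded set of logits.

For $\lambda\ge1$, let $\mathcal T_k$ clip each logit to within $1$ of the anchor's logit. This moves it toward the best response, so (A4) holds. For the anchors in (B3), the range of $\mathcal T_k$ is bounded in terms of $(\beta,d)$ alone. Hence (B3) holds for a large enough $\lambda$.

Assumption 3 holds with $\bar S=\beta/(8d)$. On that sublevel set, Pinsker's inequality keeps each probability within $1/4$ of its value under $\pi^\star$, whose logits lie in $[-\frac14,\frac14]$.

**Reduction to testing.** Let $\hat v_x=1$ if the output gives action $1$ probability at least $\frac12$ in context $x$, and let $\hat v_x=-1$ otherwise. A context with $\hat v_x\ne v_x$ contributes at least
$$\frac\beta d\log\cosh\frac\Delta{2\beta}\ge\frac{\Delta^2}{9\beta d}=\frac{4\varepsilon}d$$
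to $S_\beta$. So $S_\beta\le\varepsilon$ implies the event $E_v$ that $\hat v$ and $v$ differ in at most $d/4$ places.

**Dependence on $d$.** Draw $v$ uniformly. Compare the true experiment with one in which every comparison is a fair coin. By the chain rule, the KL divergence between the two joint laws of $v$ and the observations is at most $4n\Delta^2$. In the second experiment $\hat v$ is independent of $v$, so $E_v$ has probability at most $\min\{\frac12,e^{-d/8}\}$. Writing $\mathrm{kl}$ for the binary divergence, data processing gives
$$4n\Delta^2\ge\mathrm{kl}\big(\tfrac34,\min\{\tfrac12,e^{-d/8}\}\big)\ge\max\Big\{\frac18,\ \frac{3d}{32}-\log2\Big\}.$$

**Dependence on $\delta$.** For a fixed $v$, the events $E_v$ and $E_{-v}$ are disjoint. Since $\Delta\le\frac14$, the KL divergence between the two corresponding experiments is at most $22n\Delta^2$. The Bretagnolle–Huber inequality gives
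$$22n\Delta^2\ge\log\frac1{4\delta}.$$

Together, the two bounds show that $n\Delta^2$ is at least a universal multiple of $d+\ell$. Substituting $\Delta^2=36\beta\varepsilon$ completes the proof. ∎
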